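# A Square-Root Law for the Stability of Optimal Transport Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monge–Kantorovich ranks order multivariate observations by assigning them optimally to reference vectors. Their use in conformal prediction raises a basic question: when one observation is replaced, what happens to the ranks of the others? We answer it in every dimension $d\ge5$, for scores and reference vectors drawn from positive continuous densities on convex bodies. The number of ranks that change, divided by $\sqrt n$, converges to a Rayleigh law. Its scale is a universal constant times an explicit functional of the two densities, and is largest for uniform distributions. The changed ranks spread over the whole reference domain, and the joint effect of several replacements converges to Aldous's continuum random tree. We also show that the center-outward reference used in optimal transport-based conformal prediction is polynomially more stable: outside any fixed ball around its center, only $O_{\mathbb P}(n^{2/d}\log^3n)$ ranks change.

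## 1 Introduction

Conformal prediction builds a prediction set by ranking a test score among calibration scores. For scalar scores this ranking is very stable. Changing the test score shifts every other rank by at most one position, and at most one calibration score crosses a given threshold. The usual proof of the quantile lemma rests on this fact.

Thurin, Nadjahi and Boyer (2025) introduced OT-CP, which ranks multivariate scores by optimal transport, using the Monge–Kantorovich (MK) ranks of Chernozhukov et al. (2017) and Hallin et al. (2021). They point out that the corresponding stability question for MK ranks is unresolved, and they split the calibration set to avoid it. Ndiaye (2025) obtains coverage without splitting by including the test score in the assignment. Neither work determines how much the assignment moves.

The question is also one about the sensitivity of random Euclidean matchings. Caracciolo, Sicuro and Sportiello (2026) showed that the effects of one-point perturbations are encoded in a spanning tree. They conjectured, with emphasis on the plane, that this tree behaves asymptotically like a uniform spanning tree.

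**Contributions.** We determine the limit law of the perturbation in every dimension $d\geq5$ (Theorem 3.2). If $D_n$ is the number of ranks that change when one observation is resampled, then
$$\mathbb P\big(D_n>t\beta\sqrt n\big)\longrightarrow e^{-t^2/2},$$
and we identify how $\beta$ depends on the score and reference distributions. Distances between sampled points in the tree have the same limit as in a high-dimensional uniform spanning tree. The number of calibration scores that cross a quantile contour diverges, so the scalar stability property fails.

The reference vectors of OT-CP accumulate at the origin, and this changes the answer (Theorem 4.1). The center acts as a hub, and the number of changed ranks away from it is at most $n^{2/d}$ up to logarithms.

Section 2 sets up the tools. Sections 3 and 4 treat the two kinds of reference. Proofs are in Appendix A, and earlier work is discussed in Appendix B.

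## 2 Methodology

### 2.1 Setting

The calibration scores $S_1,\dots,S_n\in\mathbb R^d$ are i.i.d. with law $P$. Its density $p$ is continuous and positive on a convex body $\Omega$ and vanishes elsewhere. Let $N=n+1$, and let $U_1,\dots,U_N$ be distinct reference vectors, independent of the scores.

**Definition 2.1 (Changed ranks).** For a test score $s$, assign $S_1,\dots,S_n,s$ bijectively to $U_1,\dots,U_N$ so as to minimize the sum of squared distances. Let $\mathbf R^s(i)$ be the vector assigned to $S_i$, and set
$$D_n(s,s')=\#\{i\le n:\ \mathbf R^s(i)\neq\mathbf R^{s'}(i)\}.$$

Test scores are always independent draws from $P$, so these assignments are almost surely unique.

### 2.2 Optimal transport toolbox

Let $\sigma_j$ maximize $\sum_i\langle S_i,U_{\sigma(i)}\rangle$ over bijections $\sigma$ onto $\{1,\dots,N\}\setminus\{j\}$, and let $V_j$ be the maximum. Put
$$\psi_j=V_N-V_j,\qquad \varphi(x)=\max_j\{\langle x,U_j\rangle-\psi_j\}.$$
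The *cell* $L_j$ is the set of $x\in\Omega$ at which $j$ attains this maximum. A test score in the interior of $L_j$ receives the rank $U_j$, and the calibration scores are then ranked by $\sigma_j$ (Ndiaye, 2025).

We call $(U_j,\psi_j)_{j\le N}$ the *environment*. It defines a network on $\{1,\dots,N\}$ with masses and conductances
$$m_j=P(L_j),\qquad c_{jk}=\frac1{|U_j-U_k|}\int_{L_j\cap L_k}p\,d\mathcal H^{d-1}.$$
Xu (2026, Section 2.1) proved that, given the reference vectors,
$$(m_1,\dots,m_N)\sim\mathrm{Dirichlet}(1,\dots,1).\tag{1}$$
In particular all cells have nonempty interior.

The *uniform spanning tree* (UST) of a network is the random spanning tree whose probability is proportional to the product of its conductances.

**Lemma 2.2 (Tree representation).** *Almost surely there is a spanning tree $T$ of $\{1,\dots,N\}$, with edges $e_1,\dots,e_n$, such that $\sigma_j(i)$ is the endpoint of $e_i$ farther from $j$. Given the environment, $T$ is the UST with conductances $c_{jk}$.*

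Hence, for $s\in L_j$ and $s'\in L_k$, the ranks that change are those along the path of $T$ from $j$ to $k$. The length of this path is $D_n(s,s')$.

For a function $g$ on the vertices, write
$$\mathcal E(g)=\sum_{j<k}c_{jk}(g_j-g_k)^2,\qquad \|g\|^2=\sum_jm_jg_j^2.$$
We also regard $g$ as the function equal to $g_j$ on $L_j$. For $O\subset\Omega$, let $\bar g_O$ be its Lebesgue average over $O$. Define $\mathcal E_O$ like $\mathcal E$, with the integrals in $c_{jk}$ restricted to the interior of $O$.

**Lemma 2.3 (Poincaré inequality).** *If $O\subset\Omega$ is convex and $\varphi$ is within $h$ of an affine function on $O$, then*
$$\int_O(g-\bar g_O)^2dx\le\frac{e^2h}{\inf_\Omega p}\,\mathcal E_O(g).$$

### 2.3 Spanning tree toolbox

The *walk* on a network jumps from $j$ to $k$ at rate $c_{jk}/m_j$. It is reversible, with stationary law $m/|m|$, where $|m|=\sum_jm_j$. Let $H_t(j,k)=\mathbb P_j(X_t=k)/m_k$ and $G_\theta=\int_0^\infty e^{-\theta t}H_t\,dt$. The hitting time $\tau_j$ of $j$ satisfies
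$$\mathbb E_ie^{-\theta\tau_j}=\frac{G_\theta(i,j)}{G_\theta(j,j)},\qquad \frac1{G_\theta(j,j)}=\min_{f_j=1}\big\{\mathcal E(f)+\theta\|f\|^2\big\}.\tag{2}$$
Averaging over $i$ with $\theta=1/t$ gives, for the stationary walk and any $f$ with $f_j=1$,
$$\mathbb P(\tau_j\le t)\le e\,\big(t\,\mathcal E(f)+\|f\|^2\big)/|m|.\tag{3}$$

We use three published results. Below, LE denotes chronological loop erasure.

* **Wilson's algorithm** (Wilson, 1996). The UST is generated from any root by starting walks at successive vertices, stopping each when it hits the current tree, and adding its loop erasure.
* **Domination** (Lyons and Peres, 2016, Lemma 10.3). If $\mathcal N'$ is a connected subnetwork of $\mathcal N$, their USTs can be coupled so that every edge of $\mathcal N'$ in the UST of $\mathcal N$ is in the UST of $\mathcal N'$.
* **The continuum random tree** (Aldous, 1993). Sample $\ell$ uniform vertices in the UST of the complete graph on $M$ vertices. Their distance matrix, divided by $\sqrt M$, converges in law to the matrix $\mathbf D_\ell$ of distances between $\ell$ random points of the Brownian continuum random tree. Each off-diagonal entry has tail $e^{-t^2/2}$.

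## 3 References with a Bounded Density

**Assumption 3.1.** *The reference vectors are i.i.d. with law $\mu$. Its density $q$ is continuous and positive on a convex body $\Omega'$ and vanishes elsewhere.*

Let $\mathbf Q$ be the population MK quantile map, that is, the optimal transport map from $\mu$ to $P$. Define
$$w(u)=\big(q(u)\,p(\mathbf Q(u))\big)^{1/d}.$$

**Theorem 3.2 (Square-root law).** *For every $d\ge5$ there is $\beta_d\in(0,\infty)$, depending only on $d$, such that the following holds under Assumption 3.1. Set*
$$\beta=\beta_d\,\frac{\int w\,d\mu}{\big(\int w^2\,d\mu\big)^{1/2}},$$
*and let $s_1,s_2,\dots$ be independent test scores.*

1. *For every $\ell$, the matrix $\big(D_n(s_a,s_b)/(\beta\sqrt n)\big)_{a,b\le\ell}$ converges in law to $\mathbf D_\ell$. In particular,*
$$\mathbb P\big(D_n(s_1,s_2)>t\beta\sqrt n\big)\to e^{-t^2/2},\qquad t\ge0.$$
2. *The empirical distribution of the ranks that change between $s_1$ and $s_2$ converges weakly, in probability, to $w\,d\mu/\int w\,d\mu$.*
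3. *If $0<\mu\{|u|\le\alpha\}<1$, the number of calibration scores whose rank enters or leaves $\{|u|\le\alpha\}$ tends to infinity in probability.*

By Cauchy–Schwarz, $\beta\le\beta_d$. Equality holds exactly when $w$ is constant, for instance when $P$ and $\mu$ are uniform on arbitrary convex bodies. Thus $\beta_d\sqrt n$ times a Rayleigh variable is a sharp asymptotic bound over all admissible distributions. Part 2 shows that the perturbation is global: its location does not remember the two test scores.

Existing limit theorems for high-dimensional spanning trees assume transitivity, or comparable degrees and uniform heat kernel bounds. Our network has arbitrarily small cells and arbitrarily large conductances, each depending on the entire sample. We replace those assumptions by two consequences of convexity. The first is an averaged heat kernel bound that needs no smoothness of $\mathbf Q$ or of the boundaries. The second is a rigidity property, obtained from the equality case of the Brunn–Minkowski inequality. It shows that the network looks the same everywhere, up to the factor $w$.

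## 4 The Center-Outward Reference

For regression, OT-CP uses $U_j=(j/N)\,\vartheta_j$, with $\vartheta_j$ i.i.d. uniform on the unit sphere. The limiting density is proportional to $|u|^{1-d}$, so Assumption 3.1 fails. The conclusion of Theorem 3.2 fails as well.

**Theorem 4.1 (Stability of center-outward ranks).** *Let $d\ge2$ and $\eta>0$, and use the reference vectors above. When the test score is resampled, the number of calibration scores whose rank changes, and has norm at least $\eta$ before or after the change, is*
$$O_{\mathbb P}\big(n^{2/d}\log^3n\big).$$

For $d\ge5$, $\eta<1$ and the uniform reference on the unit ball, the same count has exact order $\sqrt n$ by Theorem 3.2. The difference comes from the innermost reference vector. The walk reaches it almost as quickly as it crosses the domain, and paths of $T$ can connect there.

## 5 Conclusion and perspectives

In dimension five and higher, the response of MK ranks to one observation has a universal limit law for regular references. The distributions enter only through one scale factor. A singular reference can change the order of magnitude, which gives a reason to prefer the center-outward convention.

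Theorem 3.2 does not cover $d\le4$ or deterministic grids, and $\beta_d$ is characterized through non-intersection probabilities, without a closed form. Theorem 4.1 is an upper bound away from the center. We do not prove a matching lower bound.

## A Proofs

Constants $c,C>0$ do not depend on $N$ and may change from line to line.

### A.1 Proof of Lemma 2.2 (tree representation)

Condition on the reference vectors. Almost surely every $\sigma_j$ is unique. Any vector $\psi'$ with $\psi'_N=0$ defines a function $\varphi'$, cells and conductances as in Section 2.2. Call $(\psi',e_1,\dots,e_n)$ *tight* if the $e_i$ form a spanning tree and each $S_i$ lies in the cells of both endpoints of $e_i$.

*Existence.* When $\sigma_N(i)=k$, give the arc $k\to l$ the length $\langle S_i,U_k-U_l\rangle$. Every directed cycle has positive length, because $\sigma_N$ is the unique optimum. Let $\psi'_k$ be the distance from $k$ to $N$. The triangle inequality reads
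$$\langle S_i,U_l\rangle-\psi_l'\le\langle S_i,U_k\rangle-\psi'_k,$$
with equality when $l$ is the parent of $k$ in a shortest-path tree. That tree is therefore tight.

*Uniqueness.* Given a tight configuration and a vertex $j$, send $S_i$ to the endpoint of $e_i$ farther from $j$. This is a bijection omitting $j$ that sends each score to a maximizer in $\varphi'$. It is therefore $\sigma_j$, and
$$V_j=\sum_i\varphi'(S_i)+\sum_{k\ne j}\psi'_k.$$
It follows that $\psi'=\psi$ and $e_i=\{\sigma_j(i):j\le N\}$.

*Law.* Fix a labelled tree $e_i=\{j_i,k_i\}$. Tightness requires $\langle S_i,U_{j_i}-U_{k_i}\rangle=\psi'_{j_i}-\psi'_{k_i}$ for all $i$. The linear map from $\psi'$ to these $n$ differences has determinant $\pm1$. Slicing the law of each $S_i$ along the corresponding hyperplanes gives
$$\mathbb P\big(T=(e_1,\dots,e_n),\ \psi\in d\psi'\big)=\prod_ic_{e_i}(\psi')\,d\psi'.$$
Summing over the $n!$ labellings proves the claim. ∎

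### A.2 Proof of Lemma 2.3 (Poincaré inequality)

By shrinking $O$ and passing to the limit, assume that $\partial O$ meets the cell boundaries in a set of zero area. Let $l$ be the affine function, and put
$$\varphi_t(x)=\max_j\{\langle x,U_j\rangle-\psi_j-tg_j\}-l(x),\qquad Z(t)=\int_Oe^{-\varphi_t/h}dx.$$
Since $\varphi_t(x)$ is jointly convex, $Z$ is log-concave by Prékopa's theorem. The facet between $L_j$ and $L_k$ moves out of $L_j$ with normal speed $(g_k-g_j)/|U_k-U_j|$. Hence $Z'(0)=h^{-1}\int_Oge^{-\varphi_0/h}$ and
$$Z''(0)=\frac1{h^2}\int_Og^2e^{-\varphi_0/h}-\frac1h\sum_{j<k}\frac{(g_j-g_k)^2}{|U_j-U_k|}\int_{L_j\cap L_k\cap O}e^{-\varphi_0/h}.$$
The result follows from $ZZ''\le Z'^2$ and $e^{-1}\le e^{-\varphi_0/h}\le e$. ∎

### A.3 Proof of Theorem 3.2 (square-root law)

In this subsection we dilate both spaces by $N^{1/d}$, still evaluating $p$ and $q$ at undilated positions. Both samples then have intensity of order one. Potentials are multiplied by $N^{2/d}$, masses by $N$, and conductances by $N^{1-2/d}$. Thus $|m|=N$, and Lemmas 2.2 and 2.3 are unchanged. We write $\bar U_j$ for the undilated reference vectors.

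Extend the potential by $\psi(u)=\max_{x\in\Omega}\{\langle x,u\rangle-\varphi(x)\}$. Then $\psi(U_j)=\psi_j$ and $\partial\psi(U_j)=L_j$. Both $\varphi$ and $\psi$ are convex and $CN^{1/d}$-Lipschitz on $\mathbb R^d$. Their Laplacians therefore have mass $O(N)$ on any ball of radius $O(N^{1/d})$. For every convex $f$,
$$\operatorname{diam}\partial f(B(x,R))\le CR^{1-d}\,\Delta f(B(x,4R)).\tag{4}$$
This follows from the Poincaré inequality for $\nabla f\in BV$ and the interior bound on the gradient of a convex function by its $L^1$ norm.

#### Estimates from convexity

For $j<N$, let $x_j\in L_j$ be the score that $\sigma_N$ sends to $j$. Let $x_N\in L_N$ be the score of an edge of $T$ at $N$. Each score is used once or twice. Define
$$\Gamma_j(u)=\varphi(x_j)+\psi(u)-\langle x_j,u\rangle\ge0,\qquad \Sigma_j=\{k:\Gamma_j(U_k)<1\},\qquad\omega_k=\#\{j:k\in\Sigma_j\}.$$

**Lemma A.1.** *For every $a>0$, $\ \mathbb E\sum_j(|\Sigma_j|^a+\omega_j^a)\le C_aN$.*

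*Proof.* Consider the convex set $Z_j=\{u\in\Omega':\Gamma_j(u)<1\}$.

For a unit lattice cube $\square$ meeting $\Omega$, let $\Lambda_\square$ be the diameter of the image of its 1-neighborhood under $\partial\varphi$. For the $O(N^{1-1/d})$ cubes within distance 1 of $\partial\Omega$, set instead $\Lambda_\square=\operatorname{diam}\Omega'$. By (4), $\sum_\square\Lambda_\square\le CN$.

If $x_j\in\square$, then $Z_j\subset B(U_j,1+\Lambda_\square)$. This is trivial for boundary cubes. For the others, test the maximum defining $\psi(u)$ at $x_j+(u-U_j)/|u-U_j|$ to get $\Gamma_j(u)\ge|u-U_j|-\Lambda_\square$.

Let $K$ be large and $\Lambda=e^{\sqrt K}$. At most $CN/\Lambda$ cubes have $\Lambda_\square>\Lambda$. The squared numbers of scores in the cubes have total expectation $O(N)$. By Cauchy–Schwarz, these exceptional cubes contain at most $CN\Lambda^{-1/2}$ of the $x_j$ in expectation.

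Take any other $j$. By John's theorem there is a centered ellipsoid $E$ with $z+E\subset \overline{Z_j}\subset z+dE$. If $|E|\le K$, then $Z_j$ lies in an ellipsoid of volume at most $d^dK$.

Otherwise shrink $E$ to volume $K$. If $U_k\in z+E/2$, then $0\le\Gamma_j\le1$ on $U_k+E/2$. Since $x_k-x_j\in\partial\Gamma_j(U_k)$, this forces $x_k\in x_j+2E^\circ$, where $E^\circ$ is the polar ellipsoid. The set $2E^\circ$ has volume $C/K\le1$ and radius at most $\Lambda^d$.

Thus, for any constants $C_1,c_1$, the inequality $|\Sigma_j|>C_1K$ implies one of the following.

* An ellipsoid in $B(U_j,\Lambda^d)$ of volume at most $d^dK$ contains more than $C_1K$ reference vectors.
* An ellipsoid in $B(U_j,\Lambda^d)\cap\Omega'$ of volume $2^{-d}K$ contains fewer than $c_1K$ reference vectors.
* An ellipsoid in $B(x_j,\Lambda^d)$ of volume at most 1 contains at least $c_1K/2$ scores.

In the first and third cases we may enlarge the ellipsoid to have volume at least 1. Its axes then lie between $\Lambda^{-C}$ and $\Lambda^C$. Such ellipsoids are approximated from inside and outside, within a factor 2, by a fixed family of $\Lambda^C$ ellipsoids.

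Choose $C_1$ large and $c_1$ small. For a ball centered at a sample point with a given label, binomial tail bounds give each event probability at most $\Lambda^Ce^{-cK}$. Summing over labels,
$$\mathbb E\,\#\{j:|\Sigma_j|>C_1K\}\le CNe^{-\sqrt K/2}.$$

Finally, $\omega_k$ is at most twice the number of scores in $\{x\in\Omega:\varphi(x)+\psi_k-\langle x,U_k\rangle<1\}$. The same argument applies with the two samples, and with $\varphi$ and $\psi$, interchanged. ∎

Set
$$\kappa_j=\min_{f_j=1}\{\mathcal E(f)+\|f\|^2\},\qquad \tau=N^{2/d}\log^2N.$$
By (3), the stationary walk satisfies
$$\mathbb P(\tau_j\le t)\le e\,t\kappa_j/N\qquad(t\ge1).\tag{5}$$

**Lemma A.2.** *There are $\chi_j\ge1$, determined by the environment, with $\mathbb E\sum_j(\kappa_j^{20}+\chi_j^{20})\le CN$ and*
$$\sum_j\frac{\kappa_j}{\chi_j}H_t(j,j)\le C(1+Nt^{-d/2})\qquad(t\ge1).\tag{6}$$
*With probability tending to one,*
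$$|NH_t(j,k)-1|\le N^{-5}\quad\text{for all }j,k\text{ and all }t\ge\tau/2.\tag{7}$$

*Proof. Eigenvalues.* Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $\mathcal E$ relative to $\|\cdot\|^2$. Fix $h>0$. Among pairs $(x,u)$ with $x\in\Omega$ and $u\in\partial\varphi(x)$, choose a maximal family $(y_i,u_i)$ whose sums $y_i+u_i$ are $\sqrt h$-separated. It has at most $C(1+Nh^{-d/2})$ members. For every pair $(x,u)$ there is an $i$ with
$$0\le\varphi(x)-\varphi(y_i)-\langle u_i,x-y_i\rangle\le\langle u-u_i,x-y_i\rangle\le\tfrac14|x+u-y_i-u_i|^2\le h.$$
The maximum of these tangent planes thus splits $\Omega$ into convex pieces on which $\varphi$ is within $h$ of an affine function. If $g$ has zero average on every piece, Lemma 2.3 gives $\|g\|^2\le Ch\,\mathcal E(g)$. By the min-max principle,
$$\#\{i:\lambda_i\le\lambda\}\le C(1+N\lambda^{d/2}).\tag{8}$$
Lemma 2.3 with $O=\Omega$ gives $\lambda_1\ge cN^{-2/d}$. By (1), $\min_jm_j\ge N^{-2}$ with probability tending to one. These two bounds imply (7).

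*Localization.* Let $c^0_{kl}$ be the conductances with $p$ replaced by 1. They are comparable to $c_{kl}$. For $y\in L_k\cap L_l$ we have $\Gamma_j(U_l)-\Gamma_j(U_k)=\langle y-x_j,U_l-U_k\rangle$. With $\nu$ the outer normal, the divergence theorem gives
$$\sum_lc^0_{kl}\big(\Gamma_j(U_l)-\Gamma_j(U_k)\big)=\int_{\partial L_k\setminus\partial\Omega}\langle y-x_j,\nu\rangle\le d\,|L_k|.$$
The omitted integral over $\partial\Omega$ is nonnegative because $\Omega$ is convex and contains $x_j$.

Put $f_k=(1-\Gamma_j(U_k))_+$. Then $f_j=1$, $f$ is supported on $\Sigma_j$, and $\sum_lc^0_{kl}(f_k-f_l)\le d|L_k|$ for $k\in\Sigma_j$. Sum the identity
$$(g_kf_k-g_lf_l)^2=(f_k-f_l)(g_k^2f_k-g_l^2f_l)+f_kf_l(g_k-g_l)^2$$
against $c^0_{kl}$. We obtain, for every $g$,
$$\kappa_jg_j^2\le\mathcal E(gf)+\|gf\|^2\le C\sum_{k\in\Sigma_j}m_kg_k^2+C\sum_{k,l\in\Sigma_j}c_{kl}(g_k-g_l)^2.$$
Taking $g=1$ gives $\kappa_j\le C\sum_{k\in\Sigma_j}m_k$. Dividing by $\chi_j=\max_{k\in\Sigma_j}\omega_k$ and summing over $j$ gives
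$$\sum_j\frac{\kappa_j}{\chi_j}g_j^2\le C\big(\|g\|^2+\mathcal E(g)\big).\tag{9}$$
Apply (9) to the normalized eigenfunctions. The left side of (6) is at most $C\sum_i(1+\lambda_i)e^{-\lambda_it}$, and (8) proves (6).

*Moments.* We have $\sum_j\chi_j^{20}\le\sum_k\omega_k^{21}$ and
$$\sum_j\kappa_j^{20}\le C\sum_j|\Sigma_j|^{41}+C\sum_k\omega_km_k^{40}.$$
Lemma A.1 and (1) bound the expectations by $CN$. Finally, replace $\chi_j$ by its conditional expectation given the environment. Both conclusions are preserved by Jensen's inequality. ∎

#### The universal local network

We say that networks with vertices in $\mathbb R^d$ converge *locally* if the following converge on every bounded region around the root: the relative positions of the vertices, their masses, their mutual conductances and their total conductances.

**Lemma A.3.** *There is a stationary, connected, locally finite random network $\mathcal G$ on a unit Poisson process, with i.i.d. standard exponential masses, whose law depends only on $d$ and which has the following property. The empirical distribution, over $j\le N$, of*
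$$(\bar U_j,\ \text{the network rooted at }j)$$
*converges in probability to the law of $(U,w(U)\mathcal G)$. Here $U\sim\mu$ is independent of $\mathcal G$, the network $\mathcal G$ is rooted under its Palm law, and $w(U)$ multiplies all conductances.*

*Proof. Compactness.* Draw $U\sim\mu$ independently and put $Z=N^{1/d}U$. Consider the marked points $(U_k-Z,m_k)$, together with $\psi(Z+\cdot)$ modulo affine functions. We have $\mathbb E\,\Delta\psi(B(Z,R))\le CR^d$, so these objects are tight by (4). Let $(U,\Pi,\Psi)$ be a subsequential limit.

A bounded translation changes the law of $Z$ by $o(1)$ in total variation. Hence, given $U$, the pair $(\Pi,D^2\Psi)$ is stationary, and $D^2\Psi$ has finite intensity. By (1), $\Pi$ is a Poisson process of intensity $q_0=q(U)$ with independent standard exponential marks.

In undilated coordinates, every locally uniform limit of $\psi$ modulo constants is a Brenier potential from $\mu$ to $P$. Indeed, its subdifferential carries a limit of the empirical couplings $(U_j,x_j)$. Hence $N^{-1/d}\nabla\psi(Z)\to\mathbf Q(U)$ in probability, and this point is interior to the support of $P$. Put $p_0=p(\mathbf Q(U))$.

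The Monge–Ampère measure $F\mapsto|\partial\psi(F)|$ equals $\sum_k|L_k|\delta_{U_k}$. Such measures are weakly continuous under locally uniform convergence (Figalli, 2017). Therefore that of $\Psi$ is $p_0^{-1}\sum_{v\in\Pi}m_v\delta_v$.

*Behavior at infinity.* By the ergodic theorem, the Hessians of $R^{-2}\Psi(R\,\cdot)$ converge vaguely to a constant matrix $A$, which may be random but is translation invariant. These functions therefore converge, modulo affine functions, to $\langle v,Av\rangle/2$. Their Monge–Ampère measures give $\det A=q_0/p_0$, and convergence of gradients gives
$$\partial\Psi(v)=Av+o(|v|).$$

Thus $\partial\Psi$ is onto, and preimages of bounded sets are bounded. The cells $L_v=\partial\Psi(v)$, $v\in\Pi$, form a locally finite family of compact sets covering almost all of $\mathbb R^d$. Hence they tile $\mathbb R^d$.

By locally uniform convergence, a bounded region of the recentered score space also meets only boundedly many cells before the limit. The affine functions defining those cells converge. No three points of $\Pi$ are collinear, so the facet areas converge. The networks therefore converge locally, with limiting conductances
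$$p_0\,\mathcal H^{d-1}(L_v\cap L_{v'})/|v-v'|.$$

*Normalization.* Condition on $U$ and $A$. Stationarity is preserved, and $\Pi$ remains Poisson because it is ergodic. Put $w=(p_0q_0)^{1/d}$ and $B=(wA)^{1/2}$, so that $\det B=q_0$. Replace $\Pi$ by $B\Pi$ and $\Psi$ by $w\Psi(B^{-1}\cdot)$.

The new process has intensity 1, the new mean Hessian is the identity, and the new cells $wB^{-1}L_v$ have volumes $m_v$. An edge with unit direction $\nu$ has its length multiplied by $|B\nu|$. The area of its facet is multiplied by $p_0w^{-1}|B\nu|$. The original conductances are therefore $w$ times the new ratios of area to length.

*Rigidity.* Take two such normalized stationary solutions $\Psi,\Psi'$, possibly arising from different densities. Couple them conditionally independently given the marked process $\Pi$. This coupling is stationary.

The average $(\Psi+\Psi')/2$ is asymptotic to $|v|^2/2$, and its subdifferential at $v$ is $(L_v+L'_v)/2$. Consequently
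$$\sum_{v\in\Pi\cap B(0,R)}\Big|\frac{L_v+L_v'}2\Big|\le(1+o(1))\,|B(0,R)|=(1+o(1))\sum_{v\in\Pi\cap B(0,R)}m_v.$$
By Brunn–Minkowski, each term on the left is at least $m_v$. The excesses form a stationary nonnegative measure of density zero, so they all vanish. The equality case shows that $L'_v$ is a translate of $L_v$ for every $v$.

The neighbor across a facet is determined by the facet's normal, since no three points are collinear. The two networks therefore coincide. Call their common law that of $\mathcal G$.

*Convergence in probability.* Repeat the argument with two independent centers $Z,Z'$. Translating $Z$ alone preserves the joint limit law. We may therefore also condition on everything seen from $Z'$, and the network seen from $Z$ still has law $w(U)\mathcal G$. The two limits are thus independent, so spatial averages of bounded local functions have vanishing variance.

To pass to averages over vertices, sum over the vertices in a unit cube at $Z$ and divide by $q(U)$. The numbers of vertices in this cube have bounded moments, and the boundary layer is negligible. ∎

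#### Loop-erased walks

It suffices to prove the theorem conditionally on the environment. By Markov's inequality and extraction of subsequences, we may fix a deterministic sequence of environments that satisfies (6), (7), the convergence in Lemma A.3, and
$$\sum_j(\kappa_j^{20}+\chi_j^{20})\le CN.\tag{10}$$

Put $r=N^{0.47}$ and $\theta=1/r$. Since $d\ge5$, we have $\tau\le N^{0.4}\log^2N$. Let $Y,Y'$ be independent stationary walks killed at rate $\theta$. A *cut time* of a two-sided walk $X$ is a time $t$ with $X[t-\tau,t)\cap X[t,t+\tau]=\emptyset$.

**Lemma A.4.** *There are $a_*,b_*\in(0,\infty)$, depending only on $d$, such that for every bounded continuous $g$,*
$$\frac1r\,\mathbb E\sum_{j\in\mathrm{LE}(Y)}g(\bar U_j)\to a_*\!\int gw\,d\mu,\qquad \frac N{r^2}\,\mathbb P\big(Y'\text{ hits }\mathrm{LE}(Y)\big)\to b_*\!\int w^2d\mu.$$
*Moreover, the stationary walk has a cut time in $[0,1]$ with probability bounded away from zero.*

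*Proof. Long loops are rare.* Suppose that $X_s=X_{s'}=j$, with $s\le0\le s'$ and $s'-s\in[t,2t]$, where $t\ge1$. Then the walk visits $j$ during $[-2t,0]$, and is at $j$ again between $t$ and $4t$ after its first such visit. By (2) and the monotonicity of $t\mapsto H_t(j,j)$, the return has probability at most
$$e\kappa_j\,\mathbb E_jG_{1/(3t)}(X_t,j)\le3e\,t\kappa_jH_t(j,j).$$

By (5) and (6), the vertices with $\kappa_j\chi_j\le t^{1/4}$ contribute a total probability at most $Ct^{9/4}(t^{-d/2}+N^{-1})$. By (5) and (10), the others contribute at most
$$\frac{Ct}N\sum_j\kappa_j\frac{(\kappa_j\chi_j)^8}{t^2}\le\frac Ct.$$
For $t\ge\tau$, (7) gives the bound $Ct^2/N$ instead. Summing over dyadic $t$ and using $d\ge5$,
$$\mathbb P\big(\exists\,s\le0\le s':\ X_s=X_{s'},\ K\le s'-s\le N^{0.48}\big)\le CK^{-1/4}+o(1).\tag{11}$$
By reversibility, (11) also bounds late intersections of two independent walks from a common stationary starting point.

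*Two identities.* Let $W^1,W^2,W^3$ be independent walks from $j$, killed at rate $\theta$. Write $\gamma^i=\mathrm{LE}(W^i)$, and let $W^i_+$ be the set of vertices visited from the first jump onward. Define
$$\mathsf A_1=\{W^2_+\cap\gamma^1=\emptyset\},\qquad \mathsf A_2=\mathsf A_1\cap\{W^3_+\cap(\gamma^1\cup\gamma^2)=\emptyset\}.$$
With $\pi_j=\theta m_j+\sum_kc_{jk}$, put $a_j=\pi_j\mathbb P(\mathsf A_1)$ and $b_j=\pi_j^2\mathbb P(\mathsf A_2)$. Since $\pi_j\mathbb P(j\notin W^i_+)=1/G_\theta(j,j)$, we have $a_j\le\kappa_j$ and $b_j\le\kappa_j^2$. We claim that
$$\mathbb P(j\in\mathrm{LE}(Y))=\frac{ra_j}N,\qquad \mathbb P\big(Y'\text{ first hits }\mathrm{LE}(Y)\text{ at }j\big)=\frac{r^2b_j}{N^2}.\tag{12}$$

Let $\mathcal Z(F)$ be the determinant of $(\pi_k\delta_{kl}-c_{kl})$ with the rows and columns in $F$ deleted. Let $c(\gamma)$ be the product of the conductances along $\gamma$. A killed walk started at the first vertex of a simple path $\gamma$ has loop erasure $\gamma$ with probability
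$$c(\gamma)\,\theta m_{\mathrm{end}(\gamma)}\,\mathcal Z(\gamma)/\mathcal Z(\emptyset)$$
(Lawler and Limic, 2010, Chapter 9).

Split a path $\gamma\ni j$ into its final part $\gamma^1$ and its reversed initial part $\gamma^2$, both starting at $j$. The same formula in the complement of $\gamma^1$ gives
$$\mathbb P(\mathrm{LE}(Y)=\gamma)=\frac{\pi_j}{\theta N}\,\mathbb P\big(\mathrm{LE}(W^1)=\gamma^1\big)\,\mathbb P\big(\mathrm{LE}(W^2)=\gamma^2,\ W^2_+\cap\gamma^1=\emptyset\big).$$
By time reversal, $Y'$ first hits $\gamma$ at $j$ with probability $\pi_j\mathbb P(W^3_+\cap\gamma=\emptyset)/(\theta N)$. Summing over $\gamma$ proves (12).

*Passage to the limit.* Consider the event on which:

* all three walks survive until time $4K$;
* two of them share a vertex only at times at most $K$;
* none visits $W^i[0,K]$ after time $2K$, or $W^i[0,2K]$ after time $4K$.

On this event, $\gamma^i\cap W^i[0,K]$ is settled by time $4K$. Thus $\mathsf A_1$ and $\mathsf A_2$ can be decided from the walks up to that time. By (11), the complementary event has probability at most $CK^{-1/4}+o(1)$, on average over $j$ with weights $m_j/N$.

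By (5), the walks visit $O(K)$ vertices on average up to time $4K$. Their laws up to that time therefore converge, by Lemma A.3. Estimate (11) passes to the limit, so walks on $\mathcal G$ are transient and any two have finitely many common vertices.

Define $a,b$ at the root of $\mathcal G$ as above, using unkilled walks, and let $a_*,b_*$ be their Palm expectations. Multiplying the conductances by $w$ multiplies $a$ by $w$ and $b$ by $w^2$. For a uniform $j$, the quantities $1/m_j$ and $\pi_j$ are tight. Letting $N\to\infty$ and then $K\to\infty$, the empirical law of $(\bar U_j,a_j,b_j)$ converges to that of $(U,w(U)a,w(U)^2b)$. Bound (10) gives uniform integrability, and (12) yields both limits with $a_*,b_*<\infty$.

*Positivity.* Run three walks from the root of $\mathcal G$. Some finite connected set $F$ contains all their pairwise intersections, and each walk eventually leaves $F$ forever. By countability and the Markov property, there are such a set $F$ and distinct outside neighbors $y_1,y_2,y_3$ with the following property: with positive probability, walks from the $y_i$ avoid $F$ and one another.

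A spanning tree of $F$ contains a vertex $z$ joined to the $y_i$ by three paths that meet only at $z$. With positive probability, three walks from $z$ follow these paths, never return to $z$, and never meet. Such a vertex exists almost surely, so by stationarity the root is one with positive Palm probability. This proves $a_*,b_*>0$.

Finally, take two of these walks as the past and future of a stationary walk, and require the first forward jump to occur before time 1. By local convergence and (11), this jump is a cut time with probability bounded away from zero. ∎

#### Conclusion of the proof

Put $\bar a=a_*\int w\,d\mu$, $\bar b=b_*\int w^2d\mu$ and $\beta_d=a_*/\sqrt{b_*}$.

*Step 1: ordinary vertices.* Call $j$ *ordinary* if $m_j\ge1/\log N$ and $m_j+\sum_kc_{jk}\le\log N$. All but $o(N)$ vertices are ordinary, by Lemma A.3. Hence, by (10),
$$\sum_{j\text{ not ordinary}}(\kappa_j+\kappa_j^2)=o(N).\tag{13}$$
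An ordinary vertex has $\kappa_j\le\log N$ and is left at rate at most $\log^2N$. The number of ordinary vertices visited in time $t$ is thus dominated by $1+\mathrm{Poisson}(t\log^2N)$.

Say that $Y'$ *marks* $Y$ if it visits an ordinary vertex of $\mathrm{LE}(Y)$. Let $M$ be the integer part of the inverse probability of this event. Lemma A.4 and (13) give
$$M\sim\frac N{r^2\bar b}\asymp N^{0.06},\qquad r\bar a\sqrt M\sim\beta\sqrt N.\tag{14}$$

*Step 2: an auxiliary root.* Fix $\varepsilon>0$ and put $\theta'=\varepsilon/(r\sqrt M)$. Join each $j$ to a new root with conductance $\theta'm_j$. Deleting the root from the UST of this network leaves a forest $\mathcal F$. By domination, we may couple $\mathcal F\subset T$.

The cells of $s_1,\dots,s_\ell$ are independent with law $m/N$. Wilson's algorithm constructs their branches in $\mathcal F$ from $\ell$ independent stationary walks killed at rate $\theta'$.

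Ignoring the killing, cut each walk into *blocks* of independent exponential durations with mean $r$, separated by gaps of duration $\tau$. We consider the first $L\sqrt M$ blocks of each walk, where $L$ is fixed and is sent to infinity after $N$. By (7), these blocks can be coupled with independent copies of $Y$, with error $o(1)$. The numbers of blocks before killing, divided by $\sqrt M$, converge to independent exponential variables of rate $\varepsilon$.

*Step 3: excluding exceptional intersections.* Let $\tau'=\tau\log^3N$. The *margins* consist of the times within $\tau'$ of a gap or of the start of a walk. Two visits to one vertex form a *distant coincidence* if they belong to different walks or are more than $\tau$ apart. With probability tending to one:

* **(a)** Every block has duration between $4\tau'$ and $r\log N$.
* **(b)** Every time interval of length $\tau'$ contains a cut time.
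* **(c)** No distant coincidence involves a non-ordinary vertex, a margin, or a block where killing occurs. None lies within one block or two consecutive blocks.
* **(d)** No block has distant coincidences with two other blocks.

Claim (a) is a union bound, since $\sqrt M\tau'/r\to0$. For (b), test for cut times at spacing $4\tau$. By (7) the trials can be coupled with independent ones, and by Lemma A.4 each succeeds with probability at least $c$.

For (c), condition on the durations and split time into unit intervals. By (5) and (7), two time intervals $I,J$ of length at least one have a distant coincidence at $j$ with probability at most $C|I||J|\kappa_j^2/N^2$. The total duration is $O(\sqrt N)$, so (13) excludes non-ordinary vertices. The margins and the killing blocks have total duration $o(\sqrt N)$, which excludes them. Equal or consecutive blocks contribute $O(\sqrt Mr^2\log^2N/N)=o(1)$. The same bound shows that only $O_{\mathbb P}(1)$ pairs of blocks have a distant coincidence.

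For (d), let $R$ be the number of ordinary vertices of $Y$. Step 1 gives $\mathbb ER^2\le r^2\log^CN$. Two further independent copies of $Y$ both hit these vertices with probability at most $\mathbb E(rR\log N/N)^2$. The sum over triples of blocks is
$$O\big(M^{3/2}r^4N^{-2}\log^CN\big)=O\big(M^{-1/2}\log^CN\big)=o(1).\tag{15}$$

*Step 4: comparison with the complete graph.* Order the blocks as Wilson's algorithm meets them, and record the pairs in which the later block marks the earlier one. Disjoint pairs are independent. Each pair is recorded with probability $(1+o(1))/M$, and (15) controls overlapping pairs. By the Chen–Stein method (Arratia et al., 1989), the recorded pairs, with indices divided by $\sqrt M$, converge to a unit Poisson process. The same limit holds for the pairs of equal terms in $\ell$ sequences of independent uniform vertices of the complete graph on $M$ vertices.

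Cut times split each walk into pieces that meet only through distant coincidences. On the event of Step 3, and away from the margins, a block involved in no such coincidence contributes exactly its own loop erasure. A later block hits the contribution of a block still present precisely when it marks that block. At the level of blocks, Wilson's algorithm therefore reads as follows.

* If the new block marks no block still present, append it.
* If it marks a block of the current path, erase the intervening blocks.
* If it marks a block of an earlier branch, attach the path there and start the next walk.

A killed path is attached to the root. These are the rules of Wilson's algorithm on the complete graph with killing probability $\varepsilon/\sqrt M$ per step. The rescaled block distances are almost surely continuous functions of the limiting Poisson points and killing times. They consequently have the same limit law in both models, with infinite distance between different components.

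*Step 5: from blocks to vertices.* The margins and the non-ordinary vertices contribute $o_{\mathbb P}(\sqrt N)$ vertices, by (5) and (13). So do the $O_{\mathbb P}(1)$ blocks involved in a distant coincidence or a killing, by Step 1.

For each block, sum $g(\bar U_j)$ over the ordinary vertices of its loop erasure. These sums are i.i.d., with mean $r(a_*\int gw\,d\mu+o(1))$ and second moment at most $r^2\log^CN$. By Kolmogorov's maximal inequality, their sum over a run of $k$ consecutive blocks is
$$kr\,a_*\int gw\,d\mu+o_{\mathbb P}(\sqrt N),\tag{16}$$
uniformly over runs. Each path consists of $O_{\mathbb P}(1)$ runs. Take $g=1$ and use (14). The distances in $\mathcal F$ divided by $\beta\sqrt N$ then have the same limit law as the distances in the complete-graph forest divided by $\sqrt M$.

*Step 6: removing the root.* On the complete graph, the forest with killing probability $\delta$ has the law of the UST with each edge deleted independently with probability $\delta$. Indeed, both give a forest with component sizes $n_1,\dots,n_k$ a probability proportional to $(M\delta/(1-\delta))^k\prod_in_i$.

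Take $\delta=\varepsilon/\sqrt M$, and let $M\to\infty$ and then $\varepsilon\to0$. By Aldous's theorem, the $\ell$ sampled vertices are connected with probability tending to one, and their rescaled distances converge to $\mathbf D_\ell$. By Step 5 the same holds for $\mathcal F$. Vertices connected in $\mathcal F$ are joined by the same path in $T$, because $\mathcal F\subset T$. This proves part 1.

Part 2 follows from (16), since the limiting distance is almost surely positive. For part 3, apply (16) to nonnegative functions supported inside and outside $\{|u|\le\alpha\}$. For any fixed $\xi>0$, with probability tending to one, every run of $\xi\sqrt M$ blocks of the path visits both regions. Letting $\xi\to0$ shows that the number of edges of the path between the two regions diverges. Each such edge corresponds to a score whose rank enters or leaves the ball. ∎

### A.4 Proof of Theorem 4.1 (stability of center-outward ranks)

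We return to undilated coordinates, so $|m|=1$.

*The innermost vertex is hit quickly.* By (1), for $j\le n$ the sum $m_1+\dots+m_j$ is distributed as the $j$-th order statistic of $n$ uniform variables. It is below $\varepsilon j/N$ with probability at most $(e\varepsilon)^j$. Outside an event of probability $O(\varepsilon)$, all these sums are therefore at least $\varepsilon j/N$.

Consider the convex sets
$$O_j=\Big\{x\in\Omega:\ \varphi(x)\le\min_\Omega\varphi+\operatorname{diam}(\Omega)\,\frac jN\Big\}.$$
On $L_k$, the function $\varphi$ has a subgradient of norm $k/N$. Hence $O_j$ contains $L_k$ for every $k\le j$. It follows that $|O_j|\ge c\varepsilon j/N$ for $j\le N$, and that $O_j=\Omega$ for $j\ge N$. By Lemma 2.3, for $j\le N$,
$$(\bar g_{O_j}-\bar g_{O_{2j}})^2\le\frac1{|O_j|}\int_{O_{2j}}(g-\bar g_{O_{2j}})^2\le\frac C\varepsilon\,\mathcal E(g).$$
The same bound holds for $(g_1-\bar g_{O_1})^2$ and for $(\bar g_\Omega-\int g\,dP)^2$. Chaining over powers of two,
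$$\Big(\int g\,dP-g_1\Big)^2\le C\varepsilon^{-1}\log^2N\;\mathcal E(g).$$
The function $g_k=\mathbb E_k\tau_1$ satisfies $g_1=0$ and $\mathcal E(g)=\int g\,dP$. The stationary walk therefore hits vertex 1 in expected time at most $C\varepsilon^{-1}\log^2N$.

*Few vertices are visited before then.* Let $\rho=N^{-1/d}$ and $J=\{j:|U_j|\ge\eta\}$. A ball of radius $2\rho$ contains $O_\eta(1)$ of the vectors $U_j$, $j\in J$, in expectation. By independence and a covering argument, with probability tending to one no ball of radius $\rho$ contains more than $\log N$ of them.

For $j\in J$, use the test function $f^j_k=(1-|U_k-U_j|/\rho)_+$. Then $\sum_{j\in J}\|f^j\|^2\le\log N$, and
$$\sum_{j\in J}\mathcal E(f^j)\le\frac{2\log N}{\rho^2}\sum_{k<l}c_{kl}|U_k-U_l|^2\le\frac{C\log N}{\rho^2}\,\Delta\varphi(\Omega)\le CN^{2/d}\log N.$$
Here $\Delta\varphi$ has surface density $|U_k-U_l|$ on $L_k\cap L_l$, and its mass on $\Omega$ is bounded because $\varphi$ is 1-Lipschitz. By (3), the stationary walk visits at most $CtN^{2/d}\log N$ vertices of $J$ in expectation by time $t\ge1$. It thus visits $O_{\mathbb P}(N^{2/d}\log^3N)$ of them before hitting vertex 1.

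*Conclusion.* Run Wilson's algorithm rooted at vertex 1, starting from the cells of the two test scores. Their path in $T$ lies in the union of the ranges of two stationary walks stopped at vertex 1. Each score counted in the theorem corresponds to an edge of that path with an endpoint in $J$, and each vertex meets at most two edges of the path. ∎

## B Related works

*Stability of transport-based ranks.* Quantitative stability of transport maps (Delalande and Mérigot, 2023) and influence functions of transport-based quantiles (González-Sanz et al., 2026) describe how far a map moves when a distribution is perturbed. They do not count the observations whose discrete rank changes. To our knowledge, neither the order nor the limit law of this count was known for $d\ge5$.

*The assignment tree.* The cells are those of Ndiaye (2025), and the existence of the tree is due to Caracciolo, Sicuro and Sportiello (2026). The Dirichlet law (1) is from Xu (2026). For independent costs, Mordant (2026) uses a change of variables to shortest-path potentials and trees, and Section 5 of arXiv:2612.33861 derives the law of the same assignment tree. Lemma 2.2 is the geometric counterpart of these computations.

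*High-dimensional spanning trees.* The auxiliary root, the division into blocks and the comparison with the complete graph follow Peres and Revelle (2004), who treat vertex-transitive graphs. Michaeli, Nachmias and Shalev (2021) obtain the order of the diameter under degree and uniform heat kernel conditions. Archer, Nachmias and Shalev (2024) prove convergence in a stronger topology for transitive graphs. Lemmas A.2 and A.3 replace those hypotheses here.

*Convexity arguments.* Lemma 2.3 is a local form of the Brascamp–Lieb argument of Delalande and Mérigot (2023). The partition used for (8) comes from the polytope approximation of Dudley (1974). The use of John ellipsoids in Lemma A.1 follows Caffarelli's theory of sections, presented in Figalli (2017). Huesmann and Sturm (2013) prove uniqueness of the cost-minimizing stationary transport from Lebesgue measure to a Poisson process. Lemma A.3 needs no cost minimality. It adapts the classical use of Brunn–Minkowski equality in Minkowski's uniqueness theorem for polytopes.
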